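\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,stmaryrd,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\nk}{n\setminus k}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}

\title{A short proof of the error bounds for Krylov-aware low-rank approximation of matrix functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Krylov-aware method of Chen and Hallman builds a low-rank approximation to a matrix function $f(\bm{A})$ from one run of the block-Lanczos algorithm. Persson, Chen, and Musco bounded its Frobenius norm error, both in expectation and with high probability. The longest part of their proof handles the fact that $f(\bm{A})$ is projected from both sides. We show that this part can be replaced by the parallelogram law and the Eckart--Young theorem, applied to the matrix obtained from $f(\bm{A})$ by changing the sign of its trailing eigenvalues. The result is a short, self-contained proof of their theorem in full generality, with somewhat smaller constants.\\\\
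\textbf{Key words.} Matrix functions, Low-rank approximation, Block-Lanczos algorithm, Eckart--Young theorem\\\\
\textbf{MSC Classes.} 65F55, 65F60, 68W20
\end{abstract}

\section{Introduction}

Functions of large symmetric matrices arise in the solution of differential equations, in the study of networks, and in statistical physics. If $\bm{A}\in\mathbb{R}^{n\times n}$ has the eigendecomposition $\bm{A}=\bm{U}\diag(\lambda_1,\ldots,\lambda_n)\bm{U}^\T$, the matrix of interest is
\begin{equation*}
f(\bm{A})=\bm{U}\diag(f(\lambda_1),\ldots,f(\lambda_n))\bm{U}^\T .
\end{equation*}
It is usually too expensive to form, and one settles for a low-rank approximation computed from matrix-vector products (matvecs) with $\bm{A}$. Chen and Hallman \cite{CH} proposed to compress $f(\bm{A})$ onto a whole block Krylov subspace of $\bm{A}$, and observed that a few more Lanczos steps suffice to approximate the compression.

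The main theorem of Persson, Chen, and Musco \cite[Theorem 3.5]{PCM} bounds the error of this ``Krylov-aware'' method for an arbitrary function $f$. Their proof, also contained in the thesis \cite{thesis}, is the only one we know. Its core is a structural bound \cite[Lemma 3.3]{PCM}. To prove that bound, they select a $k$-dimensional subspace of the Krylov subspace, write its orthogonal projector as an explicit $2\times2$ block matrix, and bound the blocks in the Loewner order. They then split the error into three terms and estimate each one, following \cite{HMT,PK}.

In this work we give a simpler proof. Write $f(\bm{A})=\bm{B}_1+\bm{B}_2$, where $\bm{B}_1$ is a best rank $k$ approximation. Since $\bm{B}_1-\bm{B}_2$ has the same singular values as $f(\bm{A})$, it is just as hard to approximate. By the parallelogram law, this alone implies
\begin{equation*}
\|f(\bm{A})-\bm{M}\|_\F^2\le\|\bm{B}_2\|_\F^2+2\|\bm{B}_1-\bm{M}\|_\F^2\qquad\text{whenever }\rank(\bm{M})\le k .
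\end{equation*}
It therefore suffices to approximate $\bm{B}_1$, which we do by projecting it onto the Krylov subspace. No formula for a projector and no Loewner order inequalities are needed, and there is one term to estimate instead of three. The argument also lowers the constant $5$ in \cite[Theorem 3.5]{PCM} to $4$, and we replace the factor $\sqrt{\ell s}$ there by $\sqrt{\min\{2k,\ell s\}}$. Here $\ell$ is the block-size and $s$ is the depth of the Krylov subspace.

Our contribution is this use of the sign change; the other ingredients have appeared before. The displayed inequality is itself a matrix form of the bound of Liu and Barber on the relative concavity of hard thresholding \cite[Lemma 1 with $\rho=1$]{LB}, evaluated at the reflected point $\bm{B}_1-\bm{B}_2$. The estimate for the one-sided projection of $\bm{B}_1$ is standard \cite{BDM,DIKM,HMT} and uses the same Krylov vectors as \cite{PCM}. Two-sided projections of the dominant part of a symmetric matrix serve as comparison matrices in the work of Clarkson and Woodruff \cite{CW}. Our treatment of the inexact compression follows an argument of Bunea, She, and Wegkamp \cite[proof of Theorem 5]{BSW}. Finally, like \cite{PCM}, we use the polynomial exactness of the Lanczos method \cite{CH,GM} and a Gaussian estimate of Tropp and Webber \cite{TW}. These two facts are quoted in \cite{PCM}; we include proofs of both.

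\subsection{Notation}
Throughout, $\bm{A}\in\mathbb{R}^{n\times n}$ is symmetric with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$, and $f:\mathbb{R}\to\mathbb{R}$ is any function. The integers $k,\ell,s,r$ satisfy $1\le k\le\min\{\ell,n\}$, $s\ge1$, and $r\ge0$. We number the eigenvalues so that $|f(\lambda_1)|\ge\cdots\ge|f(\lambda_n)|$. The diagonal matrices $\bm{\Lambda}_k$ and $\bm{\Lambda}_{\nk}$ hold the first $k$ and the last $n-k$ of them, and $\bm{U}=[\,\bm{U}_k\ \ \bm{U}_{\nk}\,]$ is partitioned to match. Thus
\begin{equation*}
f(\bm{A})=\bm{B}_1+\bm{B}_2,\qquad
\bm{B}_1:=\bm{U}_kf(\bm{\Lambda}_k)\bm{U}_k^\T,\qquad
\bm{B}_2:=\bm{U}_{\nk}f(\bm{\Lambda}_{\nk})\bm{U}_{\nk}^\T .
\end{equation*}
For $\bm{\Omega}\in\mathbb{R}^{n\times\ell}$ we put
\begin{equation*}
\bm{\Omega}_k:=\bm{U}_k^\T\bm{\Omega},\qquad
\bm{\Omega}_{\nk}:=\bm{U}_{\nk}^\T\bm{\Omega},\qquad
\mathcal{K}_s(\bm{A},\bm{\Omega}):=\range\big([\,\bm{\Omega}\ \ \bm{A}\bm{\Omega}\ \cdots\ \bm{A}^{s-1}\bm{\Omega}\,]\big).
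\end{equation*}
When $\bm{\Omega}_k$ has rank $k$, its pseudo-inverse $\bm{\Omega}_k^\dagger$ is a right inverse.

The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_\F$, and $\langle\bm{X},\bm{Y}\rangle=\tr(\bm{X}^\T\bm{Y})$. The SVD of $\bm{X}$ truncated to $k$ terms is $\llbracket\bm{X}\rrbracket_k$. The Eckart--Young theorem \cite{EY} states that
\begin{equation}\label{eq:EY}
\|\bm{X}-\bm{Y}\|_\F^2\ge\|\bm{X}-\llbracket\bm{X}\rrbracket_k\|_\F^2=\sum_{i>k}\sigma_i(\bm{X})^2\qquad\text{whenever }\rank(\bm{Y})\le k,
\end{equation}
where $\sigma_1(\bm{X})\ge\sigma_2(\bm{X})\ge\cdots$ are the singular values.

The real polynomials of degree at most $j$ form the space $\mathbb{P}_j$. We call $p\in\mathbb{P}_{s-1}$ \emph{admissible} if it vanishes at none of $\lambda_1,\ldots,\lambda_k$, and then set $\mu_p:=\max_{i\le k}|f(\lambda_i)/p(\lambda_i)|$. The bounds involve the same two quantities as in \cite{PCM}:
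\begin{equation}\label{eq:quantities}
\varepsilon(r;f):=\inf_{p\in\mathbb{P}_{2r+1}}\ \sup_{x\in[\lambda_{\min},\lambda_{\max}]}|f(x)-p(x)|,
\qquad
\mathcal{E}(s;f):=\inf_{p\text{ admissible}}\mu_p^2\,\|p(\bm{\Lambda}_{\nk})\|_\F^2 .
\end{equation}

\section{The Krylov-aware approximation}

We first recall the method, working in exact arithmetic. After $q=s+r$ steps from a starting block $\bm{\Omega}$, the block-Lanczos algorithm has used at most $q\ell$ matvecs. It has produced an orthonormal basis $\bm{Q}_q$ for $\mathcal{K}_q(\bm{A},\bm{\Omega})$ and the matrix $\bm{T}_q=\bm{Q}_q^\T\bm{A}\bm{Q}_q$. The first $d:=\dim\mathcal{K}_s(\bm{A},\bm{\Omega})\le\ell s$ columns of $\bm{Q}_q$ form a basis $\bm{Q}_s$ for $\mathcal{K}_s(\bm{A},\bm{\Omega})$. Algorithm~\ref{alg:main} is assembled from these matrices, and we need no other property of the iteration.

\begin{algorithm}[ht]
\caption{Krylov-aware low-rank approximation \cite{CH,PCM}}\label{alg:main}
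\textbf{input:} Symmetric $\bm{A}$, function $f$, rank $k$, block-size $\ell\ge k$, depths $s$ and $r$.\\
\textbf{output:} An approximation to $f(\bm{A})$ of rank at most $k$.
\begin{algorithmic}[1]
\State Draw $\bm{\Omega}\in\mathbb{R}^{n\times\ell}$ with independent $N(0,1)$ entries.
\State Obtain $\bm{Q}_s$ and $\bm{T}_q$ from $q=s+r$ block-Lanczos steps started at $\bm{\Omega}$.
\State Let $\bm{X}$ be the leading $d\times d$ submatrix of $f(\bm{T}_q)$.
\State \Return $\ALG_k(s,r;f)=\bm{Q}_s\llbracket\bm{X}\rrbracket_k\bm{Q}_s^\T$.
\end{algorithmic}
\end{algorithm}

The last $r$ steps serve to bring $\bm{X}$ close to the compression $\bm{Q}_s^\T f(\bm{A})\bm{Q}_s$. The argument for this is the classical one for block Gauss quadrature.

\begin{lemma}[{cf.\ \cite{CH,GM} and \cite[Lemma 2.3]{PCM}}]\label{lem:lanczos}
For any starting block, $\|\bm{X}-\bm{Q}_s^\T f(\bm{A})\bm{Q}_s\|_2\le2\varepsilon(r;f)$.
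\end{lemma}
\begin{proof}
Write $\bm{Q}_s=\bm{Q}_q\bm{E}$, where $\bm{E}$ holds the first $d$ columns of the identity. For $0\le j\le r$ the columns of $\bm{A}^j\bm{Q}_s$ lie in $\mathcal{K}_q(\bm{A},\bm{\Omega})$, so they are fixed by $\bm{Q}_q\bm{Q}_q^\T$. Induction on $j$ then gives $\bm{A}^j\bm{Q}_s=\bm{Q}_q\bm{T}_q^j\bm{E}$. Hence, for $0\le i,j\le r$ and $c\in\{0,1\}$,
\begin{equation*}
\bm{Q}_s^\T\bm{A}^{i+c+j}\bm{Q}_s=\bm{E}^\T\bm{T}_q^i(\bm{Q}_q^\T\bm{A}^c\bm{Q}_q)\bm{T}_q^j\bm{E}=\bm{E}^\T\bm{T}_q^{i+c+j}\bm{E}.
\end{equation*}
Every $p\in\mathbb{P}_{2r+1}$ therefore satisfies
\begin{equation*}
\bm{X}-\bm{Q}_s^\T f(\bm{A})\bm{Q}_s=\bm{E}^\T(f-p)(\bm{T}_q)\bm{E}-\bm{Q}_s^\T(f-p)(\bm{A})\bm{Q}_s .
\end{equation*}
The claim follows because the eigenvalues of both $\bm{T}_q$ and $\bm{A}$ lie in $[\lambda_{\min},\lambda_{\max}]$.
\end{proof}

\section{Error bounds}

In Section~\ref{sec:inexact} we show that the output of Algorithm~\ref{alg:main} is nearly as accurate as any matrix $\bm{Q}_s\bm{Y}\bm{Q}_s^\T$ of rank at most $k$. In Section~\ref{sec:structural}, which contains the main simplification, we exhibit a good choice of $\bm{Y}$. Section~\ref{sec:prob} records the Gaussian estimate, and Section~\ref{sec:main} deduces the theorem.

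\subsection{Bounds for inexact projections}\label{sec:inexact}

The effect of truncating $\bm{X}$ in place of the exact compression can be found by expanding a square, as in \cite[proof of Theorem 5]{BSW}.

\begin{lemma}\label{lem:inexact}
Let $\bm{Q}\in\mathbb{R}^{n\times d}$ have orthonormal columns, let $\bm{X},\bm{Y}\in\mathbb{R}^{d\times d}$ with $\rank(\bm{Y})\le k$, and put $\bm{\Delta}=\bm{X}-\bm{Q}^\T f(\bm{A})\bm{Q}$. Then
\begin{equation*}
\|f(\bm{A})-\bm{Q}\llbracket\bm{X}\rrbracket_k\bm{Q}^\T\|_\F\le\|f(\bm{A})-\bm{Q}\bm{Y}\bm{Q}^\T\|_\F+2\sqrt{\min\{2k,d\}}\,\|\bm{\Delta}\|_2 .
\end{equation*}
\end{lemma}
\begin{proof}
Let $\alpha$ and $\beta$ be the Frobenius norms on the left and on the right. For every $\bm{Z}\in\mathbb{R}^{d\times d}$,
\begin{equation*}
\|f(\bm{A})-\bm{Q}\bm{Z}\bm{Q}^\T\|_\F^2=\|f(\bm{A})\|_\F^2-\|\bm{X}\|_\F^2+\|\bm{X}-\bm{Z}\|_\F^2+2\langle\bm{\Delta},\bm{Z}\rangle .
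\end{equation*}
Subtracting the case $\bm{Z}=\bm{Y}$ from the case $\bm{Z}=\llbracket\bm{X}\rrbracket_k$ and using \eqref{eq:EY}, we get
\begin{equation*}
\alpha^2-\beta^2\le2\langle\bm{\Delta},\llbracket\bm{X}\rrbracket_k-\bm{Y}\rangle
\le2\|\bm{\Delta}\|_2\sum_i\sigma_i(\llbracket\bm{X}\rrbracket_k-\bm{Y})
\le2\|\bm{\Delta}\|_2\sqrt{\min\{2k,d\}}\,(\alpha+\beta).
\end{equation*}
The last step is the Cauchy--Schwarz inequality: $\llbracket\bm{X}\rrbracket_k-\bm{Y}$ has rank at most $\min\{2k,d\}$, and its Frobenius norm is at most $\alpha+\beta$ by the triangle inequality. Now divide by $\alpha+\beta$; if it is zero there is nothing to prove.
\end{proof}

\subsection{Structural bounds}\label{sec:structural}

Let $\bm{P}=\bm{Q}_s\bm{Q}_s^\T$. The one-sided approximation $\bm{P}\bm{B}_1$ is easy to analyze, because $\bm{B}_1-\bm{P}\bm{B}_1$ is orthogonal to $\bm{B}_2$. This orthogonality fails for the two-sided approximation $\bm{P}\bm{B}_1\bm{P}$. The following lemma shows that we can do without it at the price of a factor $2$.

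\begin{lemma}\label{lem:flip}
If $\bm{M}\in\mathbb{R}^{n\times n}$ has rank at most $k$, then
\begin{equation*}
\|f(\bm{A})-\bm{M}\|_\F^2\le\|\bm{B}_2\|_\F^2+2\|\bm{B}_1-\bm{M}\|_\F^2 .
\end{equation*}
\end{lemma}
\begin{proof}
The parallelogram law for $\bm{B}_1-\bm{M}$ and $\bm{B}_2$ reads
\begin{equation*}
\|f(\bm{A})-\bm{M}\|_\F^2+\|(\bm{B}_1-\bm{B}_2)-\bm{M}\|_\F^2=2\|\bm{B}_2\|_\F^2+2\|\bm{B}_1-\bm{M}\|_\F^2 .
\end{equation*}
The singular values of $\bm{B}_1-\bm{B}_2$ are $|f(\lambda_1)|\ge\cdots\ge|f(\lambda_n)|$, so by \eqref{eq:EY} the second term on the left is at least $\|\bm{B}_2\|_\F^2$.
\end{proof}

\begin{lemma}\label{lem:structural}
Suppose that $\rank(\bm{\Omega}_k)=k$. Then, for every admissible $p$,
\begin{equation*}
\|f(\bm{A})-\bm{P}\bm{B}_1\bm{P}\|_\F^2\le\|f(\bm{\Lambda}_{\nk})\|_\F^2+4\mu_p^2\,\|p(\bm{\Lambda}_{\nk})\bm{\Omega}_{\nk}\bm{\Omega}_k^\dagger\|_\F^2 .
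\end{equation*}
\end{lemma}
\begin{proof}
The columns of
\begin{equation*}
p(\bm{A})\bm{\Omega}\bm{\Omega}_k^\dagger=\bm{U}_kp(\bm{\Lambda}_k)+\bm{U}_{\nk}\,p(\bm{\Lambda}_{\nk})\bm{\Omega}_{\nk}\bm{\Omega}_k^\dagger
\end{equation*}
lie in $\mathcal{K}_s(\bm{A},\bm{\Omega})$, so $\bm{I}-\bm{P}$ annihilates this matrix. Since $|f(\lambda_i)|\le\mu_p|p(\lambda_i)|$ for $i\le k$, it follows that
\begin{equation*}
\|(\bm{I}-\bm{P})\bm{B}_1\|_\F\le\mu_p\|(\bm{I}-\bm{P})\bm{U}_kp(\bm{\Lambda}_k)\|_\F\le\mu_p\|p(\bm{\Lambda}_{\nk})\bm{\Omega}_{\nk}\bm{\Omega}_k^\dagger\|_\F .
\end{equation*}
Moreover, as $\bm{B}_1$ is symmetric,
\begin{equation*}
\|\bm{B}_1-\bm{P}\bm{B}_1\bm{P}\|_\F^2=\|(\bm{I}-\bm{P})\bm{B}_1\|_\F^2+\|\bm{P}\bm{B}_1(\bm{I}-\bm{P})\|_\F^2\le2\|(\bm{I}-\bm{P})\bm{B}_1\|_\F^2 .
\end{equation*}
Now apply Lemma~\ref{lem:flip} with $\bm{M}=\bm{P}\bm{B}_1\bm{P}$.
\end{proof}

\begin{remark}
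The constant $4$ in Lemma~\ref{lem:structural} cannot be lowered, even if $\bm{P}\bm{B}_1\bm{P}$ is replaced by the best matrix of the form $\bm{Q}_s\bm{Y}\bm{Q}_s^\T$. Take $\bm{A}=\diag(1,-1)$, $\bm{U}=\bm{I}$, $f(x)=x$, $k=\ell=s=1$, and $\bm{\Omega}=(1,t)^\T$. The smallest squared error is $2-(\bm{Q}_s^\T\bm{A}\bm{Q}_s)^2=1+4t^2/(1+t^2)^2$, while the bound equals $1+4t^2$. Now let $t\to0$.
\end{remark}

\subsection{Probabilistic bounds}\label{sec:prob}

Randomness enters only through the following known estimate, which \cite[Lemma 3.4]{PCM} obtains from \cite[Proposition 8.6]{TW}. An elementary proof is given in Appendix~\ref{app}.

\begin{lemma}\label{lem:gauss}
Let $\bm{\Omega}\in\mathbb{R}^{n\times\ell}$ have independent $N(0,1)$ entries, let $\bm{D}$ be a fixed diagonal matrix of order $n-k$, and put $S=\|\bm{D}\bm{\Omega}_{\nk}\bm{\Omega}_k^\dagger\|_\F^2$.
\begin{enumerate}[(i)]
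\item For each $\delta\in(0,1)$ we have $S\le C_{\delta,k,\ell}\|\bm{D}\|_\F^2$ with probability at least $1-\delta$, where
\begin{equation}\label{eq:C}
C_{\delta,k,\ell}=2e\big(2\log(2/\delta)+1\big)\left(\frac{2\sqrt{\pi k}}{\delta}\right)^{\frac{2}{\ell-k+1}}\frac{k}{\ell-k+1}.
\end{equation}
\item If $\ell-k\ge2$, then $\mathbb{E}S=\frac{k}{\ell-k-1}\|\bm{D}\|_\F^2$.
\end{enumerate}
\end{lemma}

\subsection{Error bounds for the Krylov-aware approximation}\label{sec:main}

The following theorem contains \cite[Theorem 3.5]{PCM}, which is the same statement with $\ell s$ in place of $\nu$ and with $5$ in place of $4$ in the coefficient of $\mathcal{E}(s;f)$.

\begin{theorem}\label{thm:main}
Let $\nu=\min\{2k,\ell s\}$, and let $\varepsilon(r;f)$, $\mathcal{E}(s;f)$, and $C_{\delta,k,\ell}$ be given by \eqref{eq:quantities} and \eqref{eq:C}. The output of Algorithm~\ref{alg:main} satisfies the following bounds.
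\begin{enumerate}[(i)]
\item For each $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation*}
\|f(\bm{A})-\ALG_k(s,r;f)\|_\F\le4\sqrt{\nu}\,\varepsilon(r;f)+\sqrt{\|f(\bm{\Lambda}_{\nk})\|_\F^2+4C_{\delta,k,\ell}\,\mathcal{E}(s;f)} .
\end{equation*}
\item If $\ell-k\ge2$, then
\begin{equation*}
\mathbb{E}\|f(\bm{A})-\ALG_k(s,r;f)\|_\F\le4\sqrt{\nu}\,\varepsilon(r;f)+\sqrt{\|f(\bm{\Lambda}_{\nk})\|_\F^2+\frac{4k}{\ell-k-1}\,\mathcal{E}(s;f)} .
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
Fix an admissible $p$. Almost surely $\rank(\bm{\Omega}_k)=k$. Apply Lemma~\ref{lem:inexact} with $\bm{Q}=\bm{Q}_s$ and $\bm{Y}=\bm{Q}_s^\T\bm{B}_1\bm{Q}_s$, so that $\bm{Q}\bm{Y}\bm{Q}^\T=\bm{P}\bm{B}_1\bm{P}$. By Lemmas~\ref{lem:lanczos} and~\ref{lem:structural},
\begin{equation}\label{eq:deterministic}
\|f(\bm{A})-\ALG_k(s,r;f)\|_\F\le4\sqrt{\nu}\,\varepsilon(r;f)+\sqrt{\|f(\bm{\Lambda}_{\nk})\|_\F^2+4\mu_p^2\|p(\bm{\Lambda}_{\nk})\bm{\Omega}_{\nk}\bm{\Omega}_k^\dagger\|_\F^2}.
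\end{equation}
Now use Lemma~\ref{lem:gauss} with $\bm{D}=p(\bm{\Lambda}_{\nk})$ and, for (ii), the concavity of the square root. This gives both claims with $\mu_p^2\|p(\bm{\Lambda}_{\nk})\|_\F^2$ in place of $\mathcal{E}(s;f)$. Finally, let this quantity decrease to $\mathcal{E}(s;f)$ along a sequence of admissible polynomials. The events in (i) are then nested, so their intersection also has probability at least $1-\delta$.
\end{proof}

\section{Conclusion}
We have reproved the error bounds of \cite{PCM} for Krylov-aware low-rank approximation. Changing the sign of the trailing part of $f(\bm{A})$ reduces the analysis of the two-sided projection to the familiar one-sided estimate. The resulting bound \eqref{eq:deterministic} holds for every starting block with $\rank(\bm{\Omega}_k)=k$, so it can also be used with non-Gaussian blocks. The constant $4$ is optimal in the structural bound; we make no such claim for the probabilistic bounds.

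\appendix
\section{Proof of Lemma~\ref{lem:gauss}}\label{app}

Conditioning on $\bm{\Omega}_k$ is the usual approach \cite{HMT,TW}, and truncation is also used in \cite[Appendix B]{TW}. The form of truncation below treats all $\ell\ge k$ at once.

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
We may assume that $\|\bm{D}\|_\F=1$. The matrices $\bm{\Omega}_k$ and $\bm{\Omega}_{\nk}$ are independent and standard Gaussian. Put $m=\ell-k+1$ and write $R:=\|\bm{\Omega}_k^\dagger\|_\F^2=\rho_1+\cdots+\rho_k$, where $\rho_i$ is the squared norm of column $i$ of $\bm{\Omega}_k^\dagger$. This column lies in the row space of $\bm{\Omega}_k$, has inner product $1$ with row $i$, and is orthogonal to the other $k-1$ rows. Hence $1/\rho_i$ is the squared distance from row $i$ to the span of the others, and has the $\chi_m^2$ distribution.

Conditionally on $\bm{\Omega}_k$, the SVD of $\bm{\Omega}_k^\dagger$ and rotation invariance show that $S$ is distributed as $\sum_{j,i}D_{jj}^2\,\sigma_i(\bm{\Omega}_k^\dagger)^2g_{ji}^2$ with $g_{ji}\sim N(0,1)$. Thus $S/R$ is conditionally a convex combination of $\chi_1^2$ variables.

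\textit{(ii)}: For $m\ge3$ the reciprocal of a $\chi_m^2$ variable has mean $1/(m-2)$, so $\mathbb{E}S=\mathbb{E}R=k/(m-2)$.

\textit{(i)}: Put $u=4\log(2/\delta)+2$ and $t=e\,(2\sqrt{\pi k}/\delta)^{2/m}$, so that $C_{\delta,k,\ell}=u\cdot kt/m$. By convexity, $\mathbb{E}e^{S/(4R)}\le\mathbb{E}e^{\chi_1^2/4}=\sqrt2$. Markov's inequality gives
\begin{equation}\label{eq:tail1}
\Pr(S>uR)\le\sqrt2\,e^{-u/4}=\frac{\delta}{\sqrt{2e}}<0.43\,\delta .
\end{equation}

It remains to bound $R$. Drop the exponential factor from the $\chi_m^2$ density and use Stirling's bound $\Gamma(m/2+1)\ge\sqrt{\pi m}\,(m/(2e))^{m/2}$. For $x>0$ this yields
\begin{equation*}
\Pr(\rho_i>x)\le\frac{(2x)^{-m/2}}{\Gamma(m/2+1)}\le\frac{1}{\sqrt{\pi m}}\left(\frac{e}{mx}\right)^{m/2}=:h(x).
\end{equation*}
Let $a=t/(m+1)$ and $b=ka/m$, so that $ka+b=kt/m$. If $R>ka+b$, then $\sum_i\min\{(\rho_i-a)_+,b\}\ge b$, where $x_+=\max\{x,0\}$. Since $m\ge1$ we have $h(a+x)\le h(a)\sqrt{a/x}$, so each summand has mean
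\begin{equation*}
\int_0^b\Pr(\rho_i>a+x)\,dx\le2\sqrt{ab}\,h(a).
\end{equation*}
Markov's inequality now gives
\begin{equation}\label{eq:tail2}
\Pr\left(R>\frac{kt}{m}\right)\le2k\sqrt{\frac ab}\,h(a)
=2\sqrt{\frac k\pi}\left(1+\frac1m\right)^{m/2}\left(\frac et\right)^{m/2}
\le\frac{\sqrt e}{\pi}\,\delta<0.53\,\delta .
\end{equation}
Outside the events in \eqref{eq:tail1} and \eqref{eq:tail2}, whose total probability is less than $\delta$, we have $S\le uR\le C_{\delta,k,\ell}$.
\end{proof}

\end{document}
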